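# Curvature Probing Accelerates Variance Reduction: Near-Optimal Oracle Complexity for Sparse Finite-Sum Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance reduced methods such as Katyusha are nearly optimal when only the Euclidean norm of a solution is bounded. We show that on sparse problems, extra gradient evaluations that measure curvature give a polynomial improvement. Suppose that $n$ convex components have $L$-Lipschitz gradients and $M$-Lipschitz Hessians in the Euclidean norm, with $0\le M\le\infty$, and that a minimizer has $\ell_1$-norm at most $B$. Given these constants, our randomized method reaches accuracy $\epsilon$ with

$$\widetilde{\mathcal O}\Big(n+(nLB^2/\epsilon)^{1/3}+\min\big\{(n^2LB^2/\epsilon)^{1/3},\,(n^4MB^3/\epsilon)^{1/5}\big\}\Big)$$

evaluations of component values and gradients. We prove a lower bound for all randomized algorithms that matches this up to logarithmic factors, when $\epsilon\le LB^2/4$ and the dimension is a sufficiently large polynomial. Thus sums of quadratics are easier than general smooth sums by a factor of up to $n^{1/3}$. For quadratic components and a strongly convex objective with condition number $\kappa$ and an $s$-sparse minimizer, the method needs $\widetilde{\mathcal O}(n+(ns\kappa)^{1/3})$ calls, against $\widetilde{\mathcal O}(n+\sqrt{n\kappa})$ for Katyusha. All results count oracle calls rather than arithmetic operations.

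## 1 Introduction

We study the composite finite-sum problem

$$\min_{x\in K}\Big\{P(x)=F(x)+R(x)=\frac1n\sum_{i=1}^nf_i(x)+R(x)\Big\},\tag{1}$$

where the convex set $K\subseteq\mathbb R^d$ and the convex regularizer $R$ are known. The convex components are accessed through an oracle: one call at $(i,x)$, with any $x\in\mathbb R^d$, returns $f_i(x)$ and $\nabla f_i(x)$. We write $x_*$ for a minimizer, $P_*=P(x_*)$, $\|\cdot\|$ for the Euclidean norm, and $t_\pm=\max\{\pm t,0\}$. A point is an $\epsilon$-solution if $P(x)-P_*\le\epsilon$.

Our main example is $K=\{x:\|x\|_1\le B\}$. This can be a constraint, or just a region known to contain an unconstrained minimizer. For instance, if $F\ge0$ and $R(x)\ge\lambda\|x\|_1$, then $B=P(0)/\lambda$ works. When $f_i$ is the loss on a block of examples, Lasso and Elastic-Net have quadratic components, and logistic regression has components with Lipschitz Hessians.

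### 1.1 Recent Research Progress

Let $Q=LB^2/\epsilon$. SVRG (Johnson & Zhang (2013)) and Prox-SVRG (Xiao & Zhang (2014)) were accelerated by Catalyst (Lin et al. (2015)), Katyusha (Allen-Zhu (2017)) and MiG (Zhou et al. (2018)). This line of work gives $\widetilde{\mathcal O}(n+\sqrt{nQ})$ calls, or $\widetilde{\mathcal O}(n+\sqrt{n\kappa})$ under strong convexity. Woodworth & Srebro (2016) proved that these bounds are nearly optimal over Euclidean balls.

The AVR-SExtraGD paper, which is our starting point, added extragradient steps to MiG. Its authors hoped that a second gradient would supply curvature information and improve on Katyusha for sparse learning. They reported faster experiments, but their stated complexities equal those of Katyusha.

For a single function, it was recently found that the $\ell_1$-ball is easier than the Euclidean ball. Ouyang (2026) obtained $\mathcal O(Q^{1/3})$ calls for quadratics. Loginov et al. (2026) obtained $\widetilde{\mathcal O}(Q^{1/3})$ for all smooth convex functions, matching the lower bound of Guzmán & Nemirovski (2015). Bullins et al. (2026) treated the non-smooth case. Applied to (1), the smooth methods cost $\widetilde{\mathcal O}(nQ^{1/3})$ calls, which improves on Katyusha only when $Q>n^3$.

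### 1.2 Our Main Contributions

We determine how much sparsity and curvature can help a finite-sum method. Define

$$\mathcal N(w,\epsilon)=n+\Big(\frac{nLw^2}{\epsilon}\Big)^{1/3}+\min\Big\{\Big(\frac{n^2Lw^2}{\epsilon}\Big)^{1/3},\Big(\frac{n^4Mw^3}{\epsilon}\Big)^{1/5}\Big\}.\tag{2}$$

● We propose *curvature-probing accelerated variance reduction* (CP-AVR). It solves (1) with $\widetilde{\mathcal O}(\mathcal N(w,\epsilon))$ calls on any compact convex set of Gaussian width at most $w$. On the $\ell_1$-ball this is $\widetilde{\mathcal O}(\mathcal N(B,\epsilon))$.

● We prove that every randomized algorithm needs $\Omega(\mathcal N(B,\epsilon))$ calls, for every $n$, $L$ and $M$, provided that $Q\ge4$ and $d\ge CnQ^2$.

● For quadratic components and a strongly convex objective with an $s$-sparse minimizer, we obtain $\widetilde{\mathcal O}(n+(ns\kappa)^{1/3})$ calls. Up to logarithms, this beats Katyusha when $\kappa\gg n$ and $s\ll\sqrt{n\kappa}$. We show that this threshold on $s$ is sharp.

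Table 1: Oracle calls on the $\ell_1$-ball, without logarithmic factors. The last three rows are optimal in high dimension.

| Method and class | Calls | At $Q=n^2$ |
|---|---|---|
| Accelerated variance reduction | $n+(nQ)^{1/2}$ | $n^{3/2}$ |
| Loginov et al., with full gradients | $nQ^{1/3}$ | $n^{5/3}$ |
| CP-AVR, $M=\infty$ | $n+(n^2Q)^{1/3}$ | $n^{4/3}$ |
| CP-AVR, $M=L/B$ | $n+(nQ)^{1/3}+(n^4Q)^{1/5}$ | $n^{6/5}$ |
| CP-AVR, $M=0$ (quadratics) | $n+(nQ)^{1/3}$ | $n$ |

The upper bound for $M=\infty$ is what one would expect from combining Catalyst with the method of Loginov et al. The main point is the range below it. Regularity of the Hessian does not change the exponents when $n=1$, nor over Euclidean balls, where quadratics are already hardest. It does when there are many components and the solution is bounded in $\ell_1$.

## 2 Related Work

### 2.1 Basic Assumptions

**Assumption 1** (Smoothness). *Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, with $L>0$. The function $R:\mathbb R^d\to\mathbb R$ is convex.*

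**Assumption 2** (Lipschitz Hessians). *Each $\nabla^2f_i$ is $M$-Lipschitz in the operator norm. The value $M=\infty$ means that no Hessian is assumed to exist.*

**Assumption 3** (Gaussian Width). *The set $K$ is nonempty, compact and convex, and $\mathbb E\max_{x\in K}\langle\xi,x\rangle\le w$, where $\xi\sim N(0,I_d)$ and $w>0$.*

The constants $L,M,w$ are known. For the $\ell_1$-ball we can take $w=B\sqrt{2\ln(2d)}$. Restricting the maximum to two points shows that the diameter $D$ of $K$ is at most $\sqrt{2\pi}\,w$. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Momentum and Lower Models

We use the momentum of MiG, which evaluates gradients at $\beta z+(1-\beta)\tilde x$ for an auxiliary point $z$ and a snapshot $\tilde x$. As in SDCA (Shalev-Shwartz & Zhang (2013)) and MISO (Mairal (2015)), we store an affine minorant of every component.

Ideally, a component would be sampled in proportion to the error in its stored slope. Csiba et al. (2015) studied this kind of sampling for SDCA. The difficulty is that computing these errors takes a full pass. We predict them from random curvature probes, and remove the effect of prediction errors by thinning (Lewis & Shedler (1979)).

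### 2.3 Steiner Points

Fix $b\ge1$, and put $\theta=10b$ and $W=\theta w$, so that $D\le W$. For a continuous convex function $H$ on $K$, define

$$V_H(\xi)=\max_{x\in K}\{\theta\langle\xi,x\rangle-H(x)\},\qquad \Phi(H)=\mathbb EV_H(\xi),\qquad \operatorname{st}(H)=\mathbb EX_H(\xi).$$

Here $X_H$ is the maximizer. It is unique almost surely, since $V_H$ is convex and $\theta X_H\in\partial V_H$. The center $\operatorname{st}(H)$ lies in $K$, and

$$\Phi(0)\le W,\qquad \Phi(H)\ge-H(x)\quad\text{for all }x\in K.\tag{3}$$

This center is a Gaussian version of the functional Steiner point (Sellke (2020)). It is also the mean action of follow-the-perturbed-leader (Kalai & Vempala (2005)). Bubeck et al. (2020) showed that Steiner points of nested sets move little, and Loginov et al. (2026) turned this fact into acceleration. Their cuts use exact gradients of $F$. We need inequalities that also apply to sampled, non-monotone updates.

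## 3 Our CP-AVR Method

One stage of the method aims to halve a known bound $\Delta\ge\epsilon$ on the gap. Take $b^2=C\ln(2+n+Lw^2/\epsilon)$ with $C$ sufficiently large, and set

$$T=\max\Big\{1,\Big(\frac{LW^2}{n^2\Delta}\Big)^{1/3},\min\Big\{\Big(\frac{LW^2}{n\Delta}\Big)^{1/3},\Big(\frac{MW^3}{n\Delta}\Big)^{1/5}\Big\}\Big\},\tag{4}$$

$$\beta=\frac1T,\quad r=\beta W,\quad\alpha=\frac{4W}{\Delta},\quad L_\phi=\frac{\alpha\beta^2L}{n},\quad\bar q=1+\frac{2L_\phi W^2}{r},\quad a_0=\frac1{2n\bar q}.$$

---

**Algorithm 1** One stage of CP-AVR

**Input:** $\tilde x\in K$, the bound $\Delta$, and a budget of $Cb^2nT$ oracle calls.

**Initialize:** $H\equiv0$.

**Repeat** the following epoch until the budget is exhausted:

1. Let $y(x)=\beta x+(1-\beta)\tilde x$. Define $\phi_i=\frac\alpha n f_i\circ y$ for $1\le i\le n$, and $\phi_0=\alpha(R\circ y-P(\tilde x))+2r$.
2. Set $\hat z=\operatorname{st}(H)$. For $1\le i\le n$, let $\ell_i$ be the affine tangent of $\phi_i$ at $\hat z$. Compute the probes (5), if they are used.
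3. Set $A=A_1=\dots=A_n=a_0$ and $H'=H+a_0(\phi_0+\sum_i\ell_i)$.
4. **While** $A<1$, perform Steps 5–10. Then go to Step 11.
5. Set $\nu_i=2/A_i$ for all $i$, and $a=1/\sum_i(\nu_i+\bar q)$.
6. Add $a(\phi_0+\sum_i\ell_i)$ to $H'$. Add $a$ to $A$ and to every $A_i$. Set $z=\operatorname{st}(H')$.
7. If $\|z-\hat z\|>r$, go to Step 11.
8. Draw $i$ with probability $a(\nu_i+\bar q)$, and draw $U$ uniformly from $[0,\nu_i+\bar q]$.
9. If $U>\nu_i+\hat q_i$, return to Step 4. Otherwise call the oracle to get the tangent $\ell$ of $\phi_i$ at $z$, and put $q_i=\|\nabla\phi_i(z)-\nabla\ell_i\|$.
10. If $U\le\nu_i+q_i$, set $\eta=1/(\nu_i+q_i)$, $e=\eta(\ell-\ell_i)$ and $\sigma=\eta q_i^2/(6L_\phi)$, and update in this order:
$$H'\leftarrow H'+e+\tfrac12e_++\sigma,\qquad A_i\leftarrow A_i-\tfrac\eta2,\qquad\ell_i\leftarrow\ell_i+\frac{e+\sigma}{A_i}.$$
11. Set $H\leftarrow\max\{H,H'\}$ pointwise.
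12. Let $\bar z$ be the average of this epoch's points $z$ with weights $a$, where the first point receives the additional weight $a_0$. Replace $\tilde x$ by $y(\bar z)$ if this lowers $P$.

**Output:** $\tilde x$.

---

It remains to define the predictions $\hat q_i$. If $MW^3>nT^5\Delta$, we use no probes and set $\hat q_i=8$. Otherwise we draw $k=\lceil2b^2\rceil+12$ independent vectors $\omega_j\sim N(0,I_d)$ at the start of the stage. Step 2 then computes

$$p_{ij}=\frac{\nabla\phi_i(\hat z+h_j\omega_j)-\nabla\phi_i(\hat z)}{h_j},\qquad h_j=\frac r{\|\omega_j\|^2},\tag{5}$$

and Step 9 uses

$$\hat q_i=8+2\Big(\frac1k\sum_{j=1}^k\big[\langle\omega_j,\nabla\phi_i(\hat z)-\nabla\ell_i\rangle+\langle p_{ij},z-\hat z\rangle\big]^2\Big)^{1/2}.\tag{6}$$

Evaluating (6) needs no further oracle call. The following remarks explain the design.

● Step 6 predicts with the stored minorants, and Step 10 corrects with a fresh tangent. The hinge $\frac12e_+$ cancels the variance term that a linear correction alone would create.

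● The weights $A_i$ pay for the hinges. As a result, $H'-H$ is always a lower model of a positive multiple of $\sum_{i=0}^n\phi_i$, whatever the random choices are.

● The probes are accurate only near $\hat z$. If the center leaves that neighborhood, Step 11 converts its movement into a decrease of $\Phi$. An interrupted epoch is therefore as useful as a completed one.

The full method runs stages with $\Delta=4Lw^2,2Lw^2,\ldots$, repeating each one to raise its success probability. Appendix A.2 gives the initialization and the number of repetitions.

## 4 Convergence Analysis

The key lemmas and the proofs for this section are in Appendix A.

### 4.1 For Non-SC Problems

**Theorem 1** (Non-Strongly Convex). *Suppose that Assumptions 1, 2 and 3 hold, and let $\epsilon>0$ and $0<\delta\le1/2$. With probability at least $1-\delta$, CP-AVR returns an $\epsilon$-solution of (1). It makes*

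$$\mathcal O\big(b^5\log(b/\delta)\cdot\mathcal N(w,\epsilon)\big)$$

*oracle calls, where $b^2=\mathcal O(\ln(2+n+Lw^2/\epsilon))$.*

On the $\ell_1$-ball, the dimension enters only through logarithms. For any fixed $n$ and finite $M$, the term $(nLw^2/\epsilon)^{1/3}$ dominates as $\epsilon\to0$. Logistic regression thus has the same high-accuracy bound as Lasso.

### 4.2 For SC Problems

**Theorem 2** (Strongly Convex). *Suppose that Assumptions 1 and 2 hold and $K=\mathbb R^d$. Suppose that $P$ is $\mu$-strongly convex, and that $x_*$ has at most $s$ nonzero entries and $\|x_*\|\le r_0$, with $\mu,s,r_0$ known. Put $\kappa=L/\mu$ and $S=1+\lceil\log_2(\mu r_0^2/\epsilon)\rceil_+$. With probability at least $1-\delta$, restarted CP-AVR returns an $\epsilon$-solution using*

$$\widetilde{\mathcal O}\Big(\big(n+(ns\kappa)^{1/3}\big)S+\min\Big\{(n^2s\kappa)^{1/3}S,\ \big(n^4s^{3/2}Mr_0/\mu\big)^{1/5}\Big\}\Big)$$

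*oracle calls. The hidden factor is polylogarithmic in $n,d,\kappa,S$ and $1/\delta$.*

The last term vanishes for Elastic-Net. For finite $M$, it is bounded independently of $\epsilon$, apart from the hidden factor.

## 5 Lower Bounds

The next theorem, proved in Appendix B, allows arbitrary adaptive queries, randomness, memory and computation.

**Theorem 3** (Lower Bounds). *Consider algorithms that make at most $N$ calls and return an $\epsilon$-solution with probability at least $2/3$ on every instance of the stated class.*

*(a) Let $n\ge1$, $M\in[0,\infty]$, $Q=LB^2/\epsilon\ge4$ and $d\ge CnQ^2$. Take the instances that satisfy Assumptions 1 and 2, have $R=0$, and have a global minimizer with $\|x_*\|_1\le B$. Then $N\ge c\,\mathcal N(B,\epsilon)$, even if the output may lie outside the $\ell_1$-ball.*

*(b) Let $\kappa\ge Cn$ and $d\ge s\ge\sqrt{n\kappa}$. Take the instances of Theorem 2 with $M=0$ and $R=\frac\mu2\|\cdot\|^2$, and let $\epsilon=\mu r_0^2/2$. Then $N\ge c\sqrt{n\kappa}$.*

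Theorems 1 and 3(a) determine the complexity on the $\ell_1$-ball up to logarithmic factors in $n$, $d$ and $Q$. For $Q\ge n^2$, the complexities at $M=\infty$ and $M=0$ differ by a factor of $n^{1/3}$, up to those logarithms.

## 6 Conclusions and Future Work

Extra gradients can make accelerated variance reduction provably faster on sparse problems. In CP-AVR their role is to predict which components are worth sampling, and (2) gives the best worst-case gain on the $\ell_1$-ball up to logarithms.

We make no claim about running time. Each center is an expectation of solutions of explicit convex programs, and we treat this computation as free. The oracle model is also most informative when components are blocks of data or implicit operators, since a few calls reveal a single-example squared loss completely. Finding cheaper centers remains open. So does the exact complexity for $s$-sparse minimizers with $s\ll\sqrt{n\kappa}$, where we do not claim that Theorem 2 is optimal.

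# Appendix

## A Proofs for CP-AVR

### A.1 Key Lemmas

Put $\zeta=2We^{-b^2/3}$, which is at least $5De^{-b^2/3}$. Also put $\Lambda=\ln(2/a_0)$ and $\bar J=10n\Lambda+2n\bar q$. Since $\Delta\ge\epsilon$, both $T$ and $\bar J$ are bounded by fixed polynomials in $b$, $n$ and $Lw^2/\epsilon$. Our choice of $b$ therefore ensures that $\Lambda=\mathcal O(b^2)$ and

$$8T(1+\bar J)\le e^{b^2/3},\qquad\text{that is,}\qquad\zeta(1+\bar J)\le r/4.\tag{7}$$

**Lemma 1** (Potential Inequalities). *Let $H,H',h$ be continuous and convex on $K$.*

*(a) If $z=\operatorname{st}(H+h)$, then $\Phi(H+h)\le\Phi(H)-h(z)$.*

*(b) If $z=\operatorname{st}(H)$ and $e$ is affine, with $\|\nabla e\|\le1$ and $e(z)\ge0$, then*
$$\Phi(H+e+\tfrac12e_+)\le\Phi(H)-e(z)+\zeta.$$

*(c) We have*
$$\Phi(\max\{H,H'\})\le\tfrac12\Phi(H)+\tfrac12\Phi(H')-5\|\operatorname{st}(H)-\operatorname{st}(H')\|+\zeta.$$

*Proof.* (a) We have $V_{H+h}\le V_H-h(X_{H+h})$. Take expectations and apply Jensen's inequality.

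(b) The claim is immediate if $\nabla e=0$. Otherwise let $g=\nabla e/\|\nabla e\|$ and $\gamma=\|\nabla e\|/\theta\le1/(10b)$. Write $\xi=\xi_\perp+tg$, and for fixed $\xi_\perp$ define the convex function

$$v(t)=V_H(\xi)-\theta\langle\xi,z\rangle.$$

Almost everywhere, $v'=\theta\langle g,X_H-z\rangle$. Hence $|v'|\le\theta D$, and $\mathbb Ev'=0$ when we average over both $t$ and $\xi_\perp$.

For every $\lambda\in[1,3/2]$ we have $e(x)+\frac12e_+(x)\ge e(z)+\lambda\langle\nabla e,x-z\rangle$. It follows that

$$V_{H+e+e_+/2}(\xi)-V_H(\xi)+e(z)\le\min_{\lambda\in[1,3/2]}v(t-\lambda\gamma)-v(t)=-\int_{t-3\gamma/2}^t(v')_++\int_{t-\gamma}^t(v')_-.$$

The equality uses $\min_{[t_1,t_2]}v=v(t_1)-\int_{t_1}^{t_2}(v')_-$, which holds by convexity.

Let $\varphi$ be the standard normal density, and let $\pi(u,h)=\int_u^{u+h}\varphi$. By Fubini's theorem, the mean over $t$ of the right side is $\int I(u)\,du$, where

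$$I(u)=-(v'(u))_+\,\pi(u,3\gamma/2)+(v'(u))_-\,\pi(u,\gamma).$$

For $|u|\le b$, the identity $\varphi(u+h)=\varphi(u)\exp(-uh-h^2/2)$ gives

$$\pi(u,3\gamma/2)\ge\tfrac32\exp(-0.17)\,\gamma\varphi(u)\ge\tfrac54\gamma\varphi(u)\ge\exp(0.1)\,\gamma\varphi(u)\ge\pi(u,\gamma).$$

Thus $I+\frac54\gamma v'\varphi\le0$ on $[-b,b]$. Outside this interval it is at most $\theta D[\frac54\gamma\varphi(u)+\pi(u,\gamma)]$. Since $\theta\gamma\le1$,

$$\int I+\tfrac54\gamma\int v'\varphi\le\tfrac94D\Pr(|t|>0.9b)\le\zeta,$$

where we used $\Pr(|t|>u)\le\exp(-u^2/2)$. Averaging over $\xi_\perp$ removes the second integral and proves (b).

(c) Let $Y=V_H-V_{H'}$, which is $\theta D$-Lipschitz. Since $V_{\max\{H,H'\}}\le\min\{V_H,V_{H'}\}$,

$$\Phi(\max\{H,H'\})\le\tfrac12\Phi(H)+\tfrac12\Phi(H')-\tfrac12\mathbb E|Y|.$$

Take a unit vector $g$, write $\xi=\xi_\perp+tg$, and let $\chi(t)=\operatorname{sign}(t)(|t|-b)_+$. Gaussian integration by parts gives

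$$\theta\langle g,\operatorname{st}(H)-\operatorname{st}(H')\rangle=\mathbb E[tY]\le b\,\mathbb E|Y|+\mathbb E[\chi(t)Y].$$

Because $\mathbb E\chi(t)=0$, the last term equals $\mathbb E[\chi(t)(Y(\xi)-Y(\xi_\perp))]$. This is at most $\theta D\,\mathbb E[t\chi(t)]=\theta D\Pr(|t|>b)$. Maximizing over $g$ and dividing by $2b$ gives $5\|\operatorname{st}(H)-\operatorname{st}(H')\|\le\frac12\mathbb E|Y|+\zeta$. $\square$

Within an epoch, each $\phi_i$ with $i\ge1$ is $L_\phi$-smooth. We write $q_i=\|\nabla\phi_i(z)-\nabla\ell_i\|$ whether or not $i$ is queried, and we set

$$\Psi(x)=\sum_{i=0}^n\phi_i(x)=\alpha\big(P(y(x))-P(\tilde x)\big)+2r.$$

**Lemma 2** (Valid Models). *Throughout an epoch, $0<A_i\le A<2$ and $H'\le H+A\Psi$. Moreover, $0\le\phi_i-\ell_i\le L_\phi W^2/2$ on $K$. Whenever Step 8 is reached, $q_i\le2L_\phi r\le\bar q$ for all $i$.*

*Proof.* Step 5 gives $a\le A_1/2\le A/2$, and Step 10 has $\eta\le1/\nu_i\le A_i/2$. This proves the bounds on the weights.

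In Step 10, let $p=\eta/(A_i-\eta/2)\le2/3$, with $A_i$ taken before the update. The new minorant is

$$(1-p)\ell_i+p\ell+\frac{p\,q_i^2}{6L_\phi}.$$

An affine function $\langle g,\cdot\rangle-t$ lies below $\phi_i$ on $\mathbb R^d$ exactly when $t\ge\phi_i^*(g)$. The conjugate $\phi_i^*$ is $1/L_\phi$-strongly convex. So $(1-p)\ell_i+p\ell$ stays below $\phi_i$ after adding $p(1-p)q_i^2/(2L_\phi)$, which is at least $pq_i^2/(6L_\phi)$. By induction, $\ell_i\le\phi_i$ on $\mathbb R^d$.

Each $\ell_i$ is a nonnegative constant plus a convex combination of tangents at points of $K$ within distance $r$ of $\hat z$. Smoothness now gives the upper bounds on $\phi_i-\ell_i$ and $q_i$.

Finally, we maintain a representation

$$H'=H+A\phi_0+\sum_{i=1}^n(A_i\ell_i+m_i),\qquad m_i\le(A-A_i)\phi_i.$$

It holds initially with $m_i=0$, and Step 6 preserves it. Step 10 preserves it if we add $\frac\eta2\max\{\ell_i,\ell\}=\frac\eta2\ell_i+\frac12e_+$ to $m_i$. Hence $H'\le H+A\Psi$. $\square$

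Define the *ideal run* to be Algorithm 1 with no budget and with $\hat q_i=\infty$. It does not depend on the probes. By Lemma 2, an iteration of this run that reaches Step 8 updates component $i$ with probability

$$a(\nu_i+q_i)=a/\eta_i,\qquad\text{where }\eta_i=1/(\nu_i+q_i).\tag{8}$$

**Lemma 3** (One Epoch). *Condition on the start of an epoch of the ideal run. Let $J$ be its number of inner iterations, $H^+$ the new model, and $\delta_P\ge0$ the decrease of $P(\tilde x)$. Let $\Sigma$ be the sum of $a\sum_iq_i^2$ over the iterations that reach Step 8. Then*

$$\mathbb E\sum_{\text{iterations}}a\sum_i\nu_i\le10n\Lambda,\qquad\mathbb EJ\le\bar J,\tag{9}$$

$$\mathbb E\big[\Phi(H)-\Phi(H^+)+\alpha\delta_P\big]\ge\frac r2+\frac{\mathbb E\Sigma}{12L_\phi}.\tag{10}$$

*Proof.* Fix $i$. An iteration multiplies $A_i$ by $1+u-v$, where $u=a/A_i\le1/2$ and $0\le v\le1/4$. By (8), the conditional mean of $v$ is at most $u/2$. Concavity of the logarithm gives

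$$\ln(1+u-v)\ge\ln(1+u)-4v\ln\tfrac43\ge0.8u-1.2v.$$

So $\ln A_i$ increases in conditional expectation by at least $u/5=a\nu_i/10$. Its net increase never exceeds $\Lambda$. Summing up to a finite horizon, and then letting the horizon grow, proves the first bound in (9). The second follows because $J$ is the sum of $a\sum_i(\nu_i+\bar q)$ over all iterations, and the weights $a$ sum to less than $2$.

For (10), write $h=\phi_0+\sum_i\ell_i$, and treat Step 3 as part of the first execution of Step 6. By Lemma 1(a), adding $h$ with weight $a$ lowers $\Phi(H')$ by at least $ah(z)$.

In Step 10 we have $\|\nabla e\|=\eta_iq_i\le1$ and $e(z)=\eta_i(\phi_i-\ell_i)(z)\ge0$. By Lemma 1(b), this step lowers $\Phi(H')$ by at least $e(z)+\sigma-\zeta$. By (8), the conditional mean of $e(z)+\sigma$, counted as zero when no update occurs, is

$$a\big(\Psi(z)-h(z)\big)+\frac a{6L_\phi}\sum_iq_i^2.$$

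Only two weights can lack such a correction: $a_0$, and the weight of an iteration that exits at Step 7. Their sum is at most $2/(n\bar q)$. Since $\Psi-h\le nL_\phi W^2/2$ on $K$, replacing $h(z)$ by $\Psi(z)$ for these weights costs at most $L_\phi W^2/\bar q\le r/2$. Summing over the iterations and using the convexity of $\Psi$, we get

$$\mathbb E[\Phi(H)-\Phi(H')]\ge\mathbb E[A\Psi(\bar z)]+\frac{\mathbb E\Sigma}{6L_\phi}-\frac r2-\zeta\bar J,$$

where $A$ and $H'$ have their final values.

Step 12 and $A<2$ give $A\Psi(\bar z)\ge2rA-2\alpha\delta_P$. By Lemma 1(c), the left side of (10) is therefore at least

$$\mathbb E\big[rA+5\|\operatorname{st}(H')-\hat z\|\big]+\frac{\mathbb E\Sigma}{12L_\phi}-\frac r4-\zeta(1+\bar J).$$

An epoch ends with $A\ge1$ or with $\|\operatorname{st}(H')-\hat z\|>r$. In both cases the bracket is at least $r$, and (7) completes the proof. $\square$

**Lemma 4** (Curvature Probes). *Fix a state of the ideal run at Step 8 and an index $i$. Over the randomness of the probes,*

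$$\Pr(\hat q_i<q_i)\le e^{-k/4},\qquad\mathbb E\hat q_i\le16+2q_i.$$

*Proof.* If no probes are used, then (4) implies $nT^3\ge LW^2/\Delta$. Lemma 2 gives $q_i\le2L_\phi r=8LW^2/(nT^3\Delta)\le8=\hat q_i$.

Otherwise, $\nabla^2\phi_i$ is Lipschitz with constant $M_\phi=\alpha\beta^3M/n$, and $M_\phi r^2=4MW^3/(nT^5\Delta)\le4$. Put

$$g=\nabla\phi_i(\hat z)-\nabla\ell_i+\nabla^2\phi_i(\hat z)(z-\hat z).$$

Taylor's theorem gives $|q_i-\|g\||\le2$ and $\|p_{ij}-\nabla^2\phi_i(\hat z)\omega_j\|\le M_\phi r/2$. Since the Hessian is symmetric, the $j$-th bracket in (6) is within $2$ of $\langle\omega_j,g\rangle$. Thus

$$4+2\|g\|\sqrt{Y/k}\le\hat q_i\le12+2\|g\|\sqrt{Y/k},\qquad Y\sim\chi_k^2.$$

Both claims follow, because $\mathbb E\sqrt{Y/k}\le1$ and $\Pr(Y<k/4)\le(e^{3/4}/4)^{k/2}\le e^{-k/4}$. $\square$

### A.2 Proof of Theorem 1

*Proof.* Consider a stage whose input satisfies $P(\tilde x)-P_*\le\Delta$. Let $\tau$ be the number of epochs that the ideal run takes to reach $P(\tilde x)-P_*\le\Delta/2$.

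**Progress.** In each of these epochs, convexity gives

$$\Psi(x_*)\le-\alpha\beta\big(P(\tilde x)-P_*\big)+2r\le0.$$

By Lemma 2, $H(x_*)\le0$ holds through the end of epoch $\tau$. So, by (3), the quantity

$$Z=\Phi(H)+\alpha\big(P(\tilde x)-P_*\big)$$

starts at most at $5W$ and remains nonnegative up to that time. Sum (10) up to the minimum of $\tau$ and a finite horizon, and let the horizon grow. This gives

$$\mathbb E\tau\le10T,\qquad\mathbb E\sum_{\text{epochs}\le\tau}\Sigma\le60L_\phi W\le240nT.\tag{11}$$

The last inequality uses $LW^2/\Delta\le n^2T^3$, which follows from (4).

**Oracle calls.** Follow the ideal run through epoch $\tau$, but count only the calls that the actual test in Step 9 would allow. Steps 1, 2 and 12 cost $\mathcal O(nk)$ calls per epoch. The ideal run is independent of the probes. By Lemma 4, an iteration that reaches Step 8 thus contributes at most

$$a\sum_i(\nu_i+16+2q_i)$$

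calls in conditional expectation. By (9), the first two terms contribute $\mathcal O(n\Lambda)$ per epoch. For the last term, the Cauchy–Schwarz inequality and (11) give

$$\mathbb E\sum a\sum_iq_i\le\Big(2n\,\mathbb E\tau\cdot\mathbb E\sum\Sigma\Big)^{1/2}\le70nT.$$

The expected count is therefore $\mathcal O(b^2nT)$. For a suitable constant in the budget, Markov's inequality shows that the count exceeds the budget with probability at most $1/4$.

**Coupling.** Run the actual and ideal algorithms with the same random draws in Step 8. They make the same updates until a selected index has $\hat q_i<q_i$. By Lemma 4, (7), (9) and (11), this happens within the first $\tau$ epochs with probability at most

$$10T\bar Je^{-k/4}\le\tfrac54e^{b^2/3-k/4}<\tfrac14.$$

Hence the actual stage returns a point with gap at most $\Delta/2$ with probability at least $1/2$. It never increases $P$. It also always terminates, since between oracle calls the weights $a$ of an epoch do not decrease.

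**Restarts.** Choose any $x'\in K$, and start from a minimizer of $\langle\nabla F(x'),x\rangle+R(x)$ over $K$. This costs $n$ calls. By smoothness and convexity, the starting gap is at most $LD^2/2\le4Lw^2$.

Use $\Delta=4Lw^2\cdot2^{-j}$ for $j=0,1,\ldots$ as long as $\Delta>\epsilon$. There are $\mathcal O(b^2)$ such values. For each one, run the stage $\mathcal O(\log(b/\delta))$ times in succession with fresh randomness. A union bound gives total failure probability at most $\delta$. Finally, (4) implies $nT\le10b\,\mathcal N(w,\epsilon)$, which gives the stated number of calls. $\square$

### A.3 Proof of Theorem 2

*Proof.* Let $r_j=2^{-j}r_0$ and $x_0=0$. Suppose that $x_j$ is $s$-sparse and $\|x_j-x_*\|\le r_j$. Then $x_*$ belongs to

$$K_j=\{x:\|x-x_j\|_1\le\sqrt{2s}\,r_j\},$$

whose Gaussian width is at most $w_j=2r_j\sqrt{s\ln(2d)}$.

Apply Theorem 1 on $K_j$ with accuracy $\epsilon_j=\mu r_j^2/32$ and failure probability $\delta/S$. On success, strong convexity shows that the output $x$ satisfies $\|x-x_*\|\le r_j/4$. Let $x_{j+1}$ be a nearest $s$-sparse vector to $x$. Since $x_*$ is $s$-sparse, $\|x_{j+1}-x_*\|\le2\|x-x_*\|\le r_{j+1}$.

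Stop at the first round with $\epsilon_j\le\epsilon$, and return its output $x$. There are at most $S$ rounds, and

$$\frac{Lw_j^2}{\epsilon_j}=128s\kappa\ln(2d),\qquad\frac{Mw_j^3}{\epsilon_j}=\frac{256Mr_j(s\ln(2d))^{3/2}}{\mu}.$$

The second expression decreases geometrically. Summing $\mathcal N(w_j,\epsilon_j)$ over the rounds proves the theorem. $\square$

## B Proofs of the Lower Bounds

We construct distributions on which every deterministic algorithm fails. Fixing the internal randomness extends the bounds to randomized algorithms. The output is denoted by $\hat x$.

### B.1 Key Lemmas

The first lemma builds on the Wishart method of Braverman et al. (2020).

**Lemma 5** (Quadratic Blocks). *Let $m\ge2^{13}$ and $d\ge nm$. There are random convex quadratics $g_1,\ldots,g_n\ge0$ that are $Cm$-smooth, depend only on the first $nm$ coordinates, and have a common zero $x^\circ$ with*

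$$\|x^\circ\|_1\le Cnm,\qquad\|x^\circ\|^2\le Cnm.$$

*Any algorithm with $N\le2^{-14}nm$ calls has $\frac1n\sum_ig_i(\hat x)>2^{-14}$ with probability at least $3/4$.*

*Proof.* Let $X$ be a standard Gaussian matrix with $\nu$ rows and $m+1$ columns. Put $G=X^\top X$ and $g(x)=(1,x)^\top G(1,x)$ for $x\in\mathbb R^m$. One product with $G$ simulates one oracle call. If $\nu=m$, then $g$ almost surely has a zero. If $\nu=m+1$, then $\min g\sim\chi_1^2$, because it is the squared distance from the first column of $X$ to the span of the others.

We compare the transcripts of $q\le m/2$ adaptive products in these two cases. We may assume that the queries are orthonormal. In an orthonormal basis starting with the first query, rotational invariance gives

$$G=\begin{pmatrix}t&\sqrt t\,u^\top\\ \sqrt t\,u&uu^\top+G'\end{pmatrix}.$$

Here $t\sim\chi_\nu^2$, the vector $u$ is standard Gaussian, $G'$ is Wishart with $\nu-1$ degrees of freedom, and the three are independent. The first answer reveals exactly $(t,u)$, and later queries amount to products with $G'$. By induction, the transcript is a function, the same for both values of $\nu$, of independent standard Gaussians and variables $t_j\sim\chi^2_{\nu-j+1}$ for $j\le q$.

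The density ratio of $\chi^2_{l+1}$ to $\chi^2_l$ is $\sqrt t/\mathbb E\sqrt t$, with the mean taken under $\chi_l^2$. Its second moment is at most $l/(l-1)$, since $\operatorname{Var}\sqrt t\le1$ by the Gaussian Poincaré inequality. The corresponding Kullback–Leibler divergence is thus at most $1/(l-1)$. The divergence between the transcripts is then at most $q/(m-q)$. By Pinsker's inequality, their total variation distance is at most $\sqrt{q/m}$.

Count a final query at $(1,\hat x)$ among the $q$ products, so that the transcript determines $g(\hat x)$. For $\nu=m$ we obtain

$$\Pr\big(g(\hat x)\le2^{-12}\big)\le\Pr(\chi_1^2\le2^{-12})+\sqrt{q/m}\le2^{-6}+\sqrt{q/m}.\tag{12}$$

For $\nu=m$, the kernel of $X$ is spanned by a uniformly random unit vector $v$, and the zero of $g$ has squared norm $v_1^{-2}-1$. So, with probability at least $1/2$, both this squared norm and $\|G\|$ are at most $Cm$. Condition on that event, which at most doubles the bound (12).

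Let the $g_i$ be independent copies of this conditioned function on disjoint blocks of $m$ coordinates. The smoothness and norm bounds follow. Call a block *lucky* if it receives at most $2N/n$ calls and $g_i(\hat x)\le2^{-12}$. Simulate the other blocks internally, and abort if the given block exceeds that number of calls. Then (12), with $q\le2N/n+1\le2^{-12}m$, shows that the block is lucky with probability at most $1/16$.

By Markov's inequality, fewer than $n/4$ blocks are lucky with probability at least $3/4$. At least $n/2$ blocks receive at most $2N/n$ calls. On this event, more than $n/4$ blocks therefore have $g_i(\hat x)>2^{-12}$. $\square$

The second lemma combines a chain with flat regions (Woodworth & Srebro (2016)), a random assignment of links to components (Arjevani & Shamir (2017)), and a wall against distant queries (cf. Bubeck et al. (2019)).

**Lemma 6** (Hidden Chain). *Let $m\ge1$ and $d\ge Cnm^5$. There are random convex functions $g_1,\ldots,g_n\ge0$ with $C$-Lipschitz gradients and Hessians, and a common zero $x^\circ$ with $\|x^\circ\|_1\le4m^2$. Any algorithm with $N\le nm/12$ calls has $\frac1n\sum_ig_i(\hat x)>m/n$ with probability at least $1/2$.*

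*Proof.* Let $\psi$ vanish on $(-\infty,0]$ and satisfy $\psi''(t)=(1-|t-1|)_+$. Then $0\le\psi',\psi''\le1$, the function $\psi''$ is $1$-Lipschitz, and $\psi(t)\ge t-1$.

Put $\rho=4m^{3/2}$ and $p(x)=\psi(\|x\|/\rho-1)$. The function $p$ is convex and satisfies

$$1+p(x)\ge\|x\|/(2\rho).\tag{13}$$

Choose distinct coordinates $j_1,\ldots,j_m$ uniformly at random. Independently, choose i.i.d. uniform indices $i_1,\ldots,i_m\in\{1,\ldots,n\}$. With the convention $x_{j_0}=4m$, define

$$v_t(x)=x_{j_{t-1}}-x_{j_t}-1-p(x),\qquad g_i(x)=2m\,p(x)+\sum_{t:\,i_t=i}\psi(v_t(x)).$$

We call $\psi(v_t)$ link $t$.

**Regularity.** As a function of $(x,p)$, the expression for $g_i$ is convex. It is nondecreasing in $p$ because $\psi'\le1$. Hence $g_i$ is convex.

Since $p$ vanishes for $\|x\|\le\rho$, its derivative of order $l\le3$ has operator norm $\mathcal O(\rho^{-l})$, independently of $d$. Here a bound on the third derivative means a Lipschitz bound on the Hessian. For a unit vector $h$,

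$$\sum_t\langle\nabla v_t,h\rangle^2\le(2+\sqrt m/\rho)^2\le9.$$

By the chain rule, the second and third derivatives of $g_i$ are bounded by $9+\mathcal O(m/\rho^2)$ and $27+\mathcal O(m/\rho^2)$, respectively. Both are absolute constants.

The point with $x^\circ_{j_t}=4m-t$ and all other entries zero has $\|x^\circ\|\le\rho$ and $\|x^\circ\|_1\le4m^2$. It is a zero of every $g_i$.

**A simulated oracle.** The simulator keeps a level $l$, initially zero. It answers a call to $g_i$ after deleting all links $t\ge l+2$. If $l<m$ and $i=i_{l+1}$, it also reveals $(i_{l+1},j_{l+1})$ and raises the level. Its answers depend only on the pairs revealed so far.

Call a coordinate $j$ *heavy* at $x$ if $|x_j|>\|x\|/(4\rho)$. At most $16\rho^2$ coordinates are heavy at any point. If no unrevealed $j_t$ is heavy at a query, then (13) gives $v_t\le0$ for all $t\ge l+2$, and the simulated answer is correct.

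Given the simulated history, each unrevealed $j_t$ is uniform on at least $d-m$ coordinates. So the probability that one of them is heavy at some query, or at the output, is at most

$$\frac{16\rho^2m(N+1)}{d-m}\le\frac14.$$

On entry to level $l$, the index $i_{l+1}$ is uniform and independent of the history. The indices tried until it is found are determined by that history. The conditional probability of leaving the level within $u$ calls is therefore at most $u/n$. The durations thus stochastically dominate independent uniform variables on $[0,n]$. Level $m$ is reached within $N$ calls with probability at most

$$\frac{(N/n)^m}{m!}\le(e/12)^m<\frac14.$$

**The output.** With probability at least $1/2$, the simulated run equals the true run and $j_m$ is not heavy at $\hat x$. Write $p=p(\hat x)$. Then (13) gives $\hat x_{j_m}\le(1+p)/2$. Using $\psi(t)\ge t-1$ and telescoping,

$$\sum_ig_i(\hat x)\ge2mp+4m-\frac{1+p}2-m(2+p)\ge2m-\frac12>m.\qquad\square$$

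### B.2 Proof of Theorem 3

*Proof.* (a) We bound $N$ below by a constant multiple of each of the three terms of $\mathcal N(B,\epsilon)$.

For the first term, choose a uniform index $i_*$ and a uniform sign $\varsigma$, and let

$$f_i(x)=\tfrac L2x_1^2-\mathbf 1\{i=i_*\}\,\varsigma nLBx_1.$$

A minimizer is $(\varsigma B,0,\ldots,0)$, and any output with $\varsigma\hat x_1\le0$ has gap at least $LB^2/2>\epsilon$. The sign stays hidden until $i_*$ is queried. The success probability is thus at most $\frac12+\frac N{2n}$, so $N\ge n/3$.

For the second term, take Lemma 5 and set

$$f_i(x)=\frac{Lh^2}{Cm}\,g_i(x/h),\qquad h=\frac B{Cnm}.\tag{14}$$

These are $L$-smooth quadratics, so they are admissible for every $M$. They have a common zero in the $\ell_1$-ball. With at most $2^{-14}nm$ calls, the gap exceeds $cLB^2/(n^2m^3)$ with probability at least $3/4$. Choose $m=\lfloor(cQ/n^2)^{1/3}\rfloor$. If $m\ge2^{13}$, this gives $N=\Omega((nQ)^{1/3})$. Otherwise that bound already follows from $N\ge n/3$.

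For the third term, we may assume $M>0$. Take Lemma 6 and set

$$f_i(x)=\frac{\min\{Lh^2,Mh^3\}}C\,g_i(x/h),\qquad h=\frac B{4m^2}.$$

These functions satisfy Assumptions 1 and 2 and have a common zero in the $\ell_1$-ball. With at most $nm/12$ calls, the gap exceeds

$$c\min\Big\{\frac{LB^2}{nm^3},\frac{MB^3}{nm^5}\Big\}$$

with probability at least $1/2$. Choose the largest integer $m\ge1$ for which this is at least $\epsilon$. Then $N>nm/12$ gives the third term. If no such integer exists, the third term is $\mathcal O(n)$.

In both constructions $m\le Q^{1/3}$, so $d\ge CnQ^2$ is sufficient.

(b) Use the functions in (14), now with $h^2=r_0^2/(Cnm)$. Their common zero has norm at most $r_0$. Hence $\frac\mu2\|x_*\|^2\le P_*\le\frac\mu2r_0^2$, and $x_*$ is supported on the first $nm$ coordinates.

With at most $2^{-14}nm$ calls, Lemma 5 gives $F(\hat x)>cLr_0^2/(nm^2)$ with probability at least $3/4$, where we may take $c\le1$. Choose $m=\lfloor\sqrt{c\kappa/n}\rfloor$. Then $m\ge2^{13}$ because $\kappa\ge Cn$, and $nm\le s$. On this event, $P(\hat x)-P_*>\mu r_0^2-\frac\mu2r_0^2=\epsilon$. Therefore $N=\Omega(\sqrt{n\kappa})$. $\square$
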